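# The exact limit of integrating overlapping causal structures on random DAGs of superlogarithmic degree

Claude

*Autonomous unpublished manuscript*

## Abstract

The ION algorithm of Tillman, Danks and Glymour lists the causal structures that agree with partial ancestral graphs (PAGs) learned from datasets with overlapping variables. Its guarantees do not say how much of the true structure this list can reveal. We answer that question to leading order for uniformly random DAGs on $n$ variables, and for Erdős–Rényi DAGs with edge probability at most $1/2$ and average degree $d\gg\log n$. For every collection of variable sets chosen independently of the graph, we give a formula for the least expected number of edge errors made by a procedure that sees only the correct PAGs. On a uniform DAG, two datasets that each omit one variable already force errors amounting to $1/8$ of the edges, and ION's first step attains the optimum. In both models, polynomially many datasets that each omit a fixed fraction of the variables leave no such procedure asymptotically better than returning the empty graph. For Erdős–Rényi DAGs with a known causal order, we also show that choosing these datasets sequentially permits full recovery when $d\ll\sqrt n$ and gains nothing asymptotically when $d\gg\sqrt n$.

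## 1 Introduction

The variables relevant to a causal question are often spread over several studies, none of which measures them all. Tillman, Danks and Glymour [1] proposed learning a PAG from each study and then listing all structures that agree with these PAGs. They tested their algorithm, ION, on random DAGs with four and six nodes from the uniform sampler of [2], and found it only slightly less accurate than learning from complete data. They identified computation and conflicting inputs as obstacles to larger problems. Later algorithms address both [3][4][5]. Suppose these obstacles were removed entirely. How accurate could integration be?

Some limits are known. Mayo-Wilson [6] showed that measuring all subsets of a given size can leave more undetermined than one large study, and examined how often this happens. Feigenbaum et al. [7] showed that small or random conditioning sets rarely d-separate a pair in a dense random DAG, and deduced that methods restricted to small conditioning sets have low precision. Recent work characterizes identifiability from overlapping sources for undirected graphs [8], and gives a recovery condition for bounded-indegree DAGs of fixed size from marginal tables [9]. These results do not give the attainable error for a given collection of variable sets. The results on random DAGs also leave open the setting of [1], with a few datasets that may each contain nearly every variable. To our knowledge, no formula for the optimal error was known even for two datasets.

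We obtain one for every collection. Let $\varphi(s)$ be the fraction of $s$-element sets of variables that lie in no single dataset, and put

$$\Lambda=2\int_0^1 t\,\varphi(td)\,dt. \tag{1}$$

Suppose the DAG is uniform, or Erdős–Rényi with edge probability at most $1/2$ and $d\gg\log n$, and the variable sets are chosen independently of it. We prove that the least expected number of edge errors, over all procedures that see only the correct PAGs, is $\Lambda+o(1)$ times the expected number of edges.

The formula has a simple reading. The head of a random edge has relative position $t$ in the causal order with density $2t$, and it has about $td$ parents. So $\Lambda$ is the chance that no one dataset measures all of those parents. In that case the edge is essentially lost, even if both of its endpoints appear in every dataset. The main difficulty is to rule out all indirect inferences when there may be exponentially many datasets. We do this with an expansion argument that takes no union bound over datasets.

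Section 2 fixes the terminology and the random models. Section 3 proves the lower bound and shows that it is attained. Section 4 applies it to particular designs and treats sequentially chosen datasets. Section 5 concludes.

## 2 Formal preliminaries

Let $G$ be a DAG over a set $V$ of $n$ variables. We write $\mathrm{An}(\cdot)$ for the ancestors of a set of vertices, including the set itself. The *moral graph* of an ancestral set joins each vertex to its parents, and joins any two parents of the same vertex. We use the following criterion [10]: $X$ and $Y$ are d-separated given $Z$ if and only if $Z$ meets every path between them in the moral graph of $\mathrm{An}(\{X,Y\}\cup Z)$. In particular, the parents of a vertex d-separate it from every earlier nonparent.

A *design* $\mathcal D$ is any nonempty family of subsets of $V$, one for each dataset. A set is *covered* if it is contained in a member of $\mathcal D$. The *input* is the PAG of $G$ over each $S\in\mathcal D$. This PAG encodes exactly the d-separations among the variables in $S$. Two variables are nonadjacent in it exactly when some subset of $S$ d-separates them. By *ION's output* we mean the set specified by Theorems 3.1 and 3.2 of [1]: all PAGs over $V$ that agree with the input.

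A *procedure* is any map, possibly randomized, from the input to a graph over $V$. It may know the design and the distribution of $G$, and its running time is unrestricted. Its *edge errors* are the omitted adjacencies plus the spurious ones. Averaging errors over ION's output, as in [1], corresponds to the procedure that picks an output PAG at random.

The fraction $\varphi(s)$ of uncovered $s$-sets is nondecreasing in $s$. We set $\varphi(x)=\varphi(\lfloor x\rfloor)$ on $[0,n]$, with $\varphi=0$ to the left of this interval and $\varphi=1$ to the right.

In the *Erdős–Rényi model*, each pair of positions $i<j$ in $\{1,\dots,n\}$ has the edge $i\to j$ independently with probability $p\le 1/2$. An independent uniform bijection, the *assignment*, places the variables in these positions. We put $d=np$ and assume $d/\ln n\to\infty$ unless stated otherwise.

In the *uniform model*, $G$ is uniform over all DAGs on $V$, and we put $p=1/2$ and $d=n/2$. The standard decomposition of a DAG into layers [11] lets us treat the two models together. Call a pair of positions *long* if their distance exceeds $b$, where $b=0$ in the first model and $b=2\lceil n^{2/3}\rceil$ in the second. In both cases $b=o(d)$.

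**Lemma 2.1** (uniform DAGs). After conditioning on an event of probability $1-o(1)$, a uniform DAG is a random DAG on the positions, with all edges pointing forward, together with an independent uniform assignment. Given the edges on the other pairs, the long pairs are edges independently with probability $1/2$.

*Proof.* Form layers by repeatedly removing all sources. List the layers in order, ordering each one uniformly at random. By symmetry, the assignment is uniform and independent of the graph on positions.

Given the layer sizes, that graph is uniform subject to two conditions: every edge goes to a later layer, and every vertex outside the first layer has a parent in the preceding layer. Pairs in layers at least two apart are therefore unconstrained. If all layers have at most $s=b/2$ vertices, every long pair is of this kind.

A layer contains no edges. There are at least $2^{\binom n2}$ DAGs, and at most $n!\,2^n\,2^{\binom n2-\binom s2}$ of them have an edgeless set of $s$ vertices. So a larger layer has probability $o(1)$. □

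We condition on this event from now on, which changes expected errors by $o(n^2)$. In both models the expected number of edges is $(1+o(1))nd/2$. We identify a variable with its position. An event is *overwhelmingly likely* if it fails with probability $n^{-\omega(1)}$. Polynomially many such events can be assumed together.

Fix $0<\delta<10^{-4}$ and let $w=\lceil\delta n\rceil$. We let $n\to\infty$ first and then $\delta\to0$. Constants in $O(\cdot)$ do not depend on $\delta$, and no estimate depends on the design. Write $P_j$ for the parents of $j$. Call $j$ *late* if $j\ge\sqrt\delta\,n$, and for late $j$ put

$$A_j=\{1,\dots,j-3w\},\qquad W_j=\{j-2w+1,\dots,j-w\},\qquad F_j=P_j\cap A_j .$$

All pairs between $A_j$ and $W_j\cup\{j\}$ are long. By Chernoff's bound, it is overwhelmingly likely that

$$|P_j|\le jp+\delta d\ \text{ for all } j,\qquad |P_j\setminus F_j|\le4\delta d,\quad |F_j|\ge jp-4\delta d+1\ \text{ for late } j. \tag{2}$$

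Finally, put $\varphi_j^-=\varphi(jp-4\delta d)$ and $\varphi_j^+=\varphi(jp+2\delta d)$. These shifts move $j$ by $O(\delta n)$, and $\varphi$ is monotone with values in $[0,1]$. Hence

$$\sum_{j\le n}(\varphi_j^+-\varphi_j^-)=O(\delta n),\qquad \sum_{j\le n}j\,\varphi_j^{\pm}=\Big(\frac\Lambda2+O(\delta)\Big)n^2. \tag{3}$$

## 3 The limit of integration

Algorithm 1 attains the limit. For each variable, it looks for one small set that separates that variable from many others. It is not meant to be efficient.

---

**Input**: PAGs over the sets $S\in\mathcal D$, and the numbers $d$ and $w$
**Output**: a directed graph over $V$

1. **for** $Y\in V$ **do**
2. &emsp;Call $U$ a *supporter* of $Z$ if some input PAG has $U$ and $Y$ d-separated given $Z$
3. &emsp;Call $Z$ a *candidate* if $|Z|\le 2d$ and $Z$ has at least $11w$ supporters
4. &emsp;$Z_Y\leftarrow$ a smallest candidate, or $\emptyset$ if there is none
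5. &emsp;Add $X\to Y$ for every $X\in Z_Y$
6. **end**

**Algorithm 1**: Recovering parents from shared separators

---

Both its analysis and the lower bound rest on three lemmas. The first describes edges that a dataset cannot detect, and is a variant of the inducing path argument [12].

Say that $X$ is *$S$-tied* to $Y$ if $X$ is an ancestor of $Y$ and there is a parent $L\ne X$ of $Y$ such that:

- $L\notin S$, and
- the moral graph of $\mathrm{An}(Y)$ has a path from $X$ to $L$ with no interior vertex in $S$.

**Lemma 3.1** (masking). Adding any set of edges $X\to Y$, in each of which $X$ is $S$-tied to $Y$, leaves the PAG over $S$ unchanged.

*Proof.* Adding one such edge leaves the ancestor relation unchanged and preserves all ties. So it suffices to treat one edge.

Consider a d-separation query within $S$, with conditioning set $Z$ and ancestral set $N$. If $Y\notin N$, the moral graph of $N$ does not change. Otherwise it gains only edges from $X$ to vertices $Q$, where $Q$ is $Y$ or a parent of $Y$. In the old moral graph, $L$ equals $Q$ or is adjacent to it. Thus each new edge can be replaced by an old walk from $X$ through $L$ to $Q$. The interior of this walk avoids $S$, and hence avoids $Z$. So $Z$ separates the same pairs as before. □

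The second lemma is a familiar property of random graph orders [13]. We prove it for the range we need.

**Lemma 3.2** (ancestry). It is overwhelmingly likely that $W_j\subseteq\mathrm{An}(j)$ for every late $j$.

*Proof.* Let $j-i\ge w$ and $\ell=\lfloor (w-1)/3\rfloor$. Between $i$ and $j$, take three disjoint intervals of length $\ell$: one just after $i$, one just before $j$, and a middle one. In the uniform model, each middle vertex $c$ independently gives a path $i\to c\to j$ with probability $1/4$, which suffices.

In the Erdős–Rényi model, let $D_m$ count the descendants of $i$ among $i,\dots,i+m$, so that $D_0=1$. Given $D_m=k\le1/p$, the count increases with probability $q=1-(1-p)^k\ge kp/2$. The conditional mean of $1/D_{m+1}$ is then

$$\frac1k\Big(1-\frac q{k+1}\Big)\le\frac1k\Big(1-\frac p4\Big).$$

By induction, $\mathbb E[\mathbf 1\{D_\ell\le1/p\}/D_\ell]\le(1-p/4)^\ell$. Therefore $\Pr(D_\ell\le1/p)\le p^{-1}(1-p/4)^\ell=n^{-\omega(1)}$.

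Symmetrically, $j$ has more than $1/p$ ancestors among itself and the last interval. Each middle vertex then independently joins these two sets with probability at least $(1-1/e)^2$. □

The third lemma is the main step. If a random parent set escapes all the datasets with some fixed probability, then the unmeasured variables of *every* dataset connect the early part of the graph.

Fix a late $j$, and call two vertices of $A_j$ *spouses* if they have a common child in $W_j$. A *$p$-random subset* contains each element independently with probability $p$.

**Lemma 3.3** (linking). Fix $\varepsilon\in(0,1]$ and an integer $r\ge1$. Let $\mathcal F$ be any fixed family of sets of positions. Suppose that either $rp\ge1$, or the union of $r$ independent $p$-random subsets of $A_j$ lies in no member of $\mathcal F$ with probability at least $\varepsilon$. Then the following is overwhelmingly likely, uniformly in $\mathcal F$: for every $S\in\mathcal F$, any two vertices of $A_j$ are joined by a chain of spouses with no interior vertex in $S$.

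*Proof.* Put $t_0=\lceil\varepsilon/(2rp)\rceil$, so that $t_0p\le1$. A vertex of $W_j$ has a parent in a given set of $t\le t_0$ vertices of $A_j$ with probability at least $tp/2$. We establish two overwhelmingly likely properties.

*(i) For every $T\subseteq A_j$ with $1\le|T|<t_0$ and every $S\in\mathcal F$, some member of $T$ has a spouse outside $S\cup T$.*

This is vacuous if $rp\ge1$. Otherwise fix $T$, let $t=|T|$, and expose the edges from $T$ to $W_j$. Except with probability $e^{-wtp/16}$, the set $T$ has at least $wtp/4$ children in $W_j$. Form at least $wtp/(8r)$ disjoint groups of $r$ of these children.

The parents of a group in $A_j\setminus T$ are distributed as $R\setminus T$, where $R$ is the union in the hypothesis. They are independent across groups. Since $R$ meets $T$ with probability at most $rtp\le\varepsilon/2$, the set $R\setminus T$ lies in no member of $\mathcal F$ with probability at least $\varepsilon/2$. One group with this property gives (i) for $T$ and for all $S$ at once.

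So (i) fails for $T$ with probability at most $e^{-wtp/16}+e^{-\varepsilon wtp/(16r)}$. This is $n^{-t\cdot\omega(1)}$, because $wp/\ln n\to\infty$. Now sum over $t$ and the at most $n^t$ choices of $T$.

*(ii) Any two disjoint $t_0$-subsets of $A_j$ have a common child in $W_j$.*

For a given pair of subsets, this fails with probability at most

$$e^{-wt_0^2p^2/4}\le e^{-t_0\varepsilon wp/(8r)}=n^{-t_0\cdot\omega(1)}.$$

There are at most $n^{2t_0}$ pairs.

Now take $S\in\mathcal F$ and two vertices of $A_j$. By (i), each can be grown into a set of size $t_0$ by repeatedly adding a spouse outside $S$. The two sets either intersect or, by (ii), contain a pair of spouses. A shortest chain between the two vertices within the union of these sets has its interior outside $S$. □

We can now show that no procedure reading the input PAGs loses less than a $\Lambda$ fraction of the edges.

**Theorem 3.4** (lower bound). In either model, let $\mathcal D$ be any design chosen independently of $G$. Every procedure makes at least $(\Lambda-o(1))\,nd/2$ edge errors in expectation, even if it is also told the causal order. Moreover, the number $N$ of PAGs in ION's output satisfies

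$$\mathbb E\log_2N\ge(1-p)(\Lambda-o(1))\,n^2/2 .$$

The $o(1)$ terms are uniform in $\mathcal D$.

*Proof.* For late $j$ and $i\in A_j$, let $G^-$ be $G$ with the edge $i\to j$ deleted if it is present. Let $E_{ij}$ be the event that, in $G^-$, $i$ is $S$-tied to $j$ for every $S\in\mathcal D$.

This event is determined by $G^-$ and the assignment. When it holds, Lemma 3.1 shows that the input is the same with or without $i\to j$. Given $G^-$ and the assignment, that edge is present with probability $p$. Any procedure therefore errs on this pair with probability at least $\min(p,1-p)\Pr(E_{ij})=p\Pr(E_{ij})$.

The event $E_{ij}$ follows from three conditions:

1. $W_j\subseteq\mathrm{An}(j)$;
2. the conclusion of Lemma 3.3 holds for $\mathcal F=\mathcal D$;
3. $F_j\setminus\{i\}$ is uncovered.

To see this, take $S\in\mathcal D$. The third condition supplies $L\in F_j\setminus\{i\}$ outside $S$. The second supplies a chain of spouses from $i$ to $L$ whose interior avoids $S$. By the first, this chain is a path in the moral graph of $\mathrm{An}(j)$. Also, $i$ is an ancestor of $j$ through its child in $W_j$. None of this uses the edge $i\to j$.

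Condition on the assignment. The set $F_j$ is a $p$-random subset of $A_j$. If it is uncovered with probability at least $\delta$, then Lemma 3.3 applies with $r=1$ and $\varepsilon=\delta$. If not, the third condition has probability less than $\delta$. In both cases,

$$\Pr(E_{ij}\mid\text{assignment})\ge\Pr(F_j\setminus\{i\}\text{ is uncovered}\mid\text{assignment})-\delta-o(1). \tag{4}$$

Given the graph on positions, the variables in $F_j\setminus\{i\}$ form a uniformly random set of that size. Averaging (4) and using (2) gives $\Pr(E_{ij})\ge\varphi_j^--\delta-o(1)$. By (3),

$$\sum_{j\text{ late}}\ \sum_{i\in A_j}\Pr(E_{ij})\ge\Big(\frac\Lambda2-O(\sqrt\delta)\Big)n^2 .$$

Multiplying by $p$ proves the first claim.

For the second claim, let $M$ count the nonedges $(i,j)$ for which $E_{ij}$ holds. By Lemma 3.1, adding any subset of them preserves the input. The resulting $2^M$ DAGs have different adjacencies, and hence different PAGs. Finally, $\mathbb EM=(1-p)\sum\Pr(E_{ij})$. □

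The bound is attained, without knowledge of the order. Let $K$ be the graph that joins two variables unless they are nonadjacent in some input PAG. This is the graph that ION obtains by transferring nonadjacencies at its line 3.

**Theorem 3.5** (attainment). Under the assumptions of Theorem 3.4, Algorithm 1 makes at most $(\Lambda+O(\sqrt\delta))\,nd/2$ edge errors in expectation for all large $n$, uniformly in $\mathcal D$. If $p=1/2$, as in the uniform model, then $K$ makes at most $(\Lambda+o(1))\,nd/2$.

*Proof.* We first collect properties of the graph on positions.

Apply Lemma 3.3 to the family of all sets of size at most $2d$, with $r=\lceil8/\delta\rceil$ and $\varepsilon=1/2$. Its hypothesis holds: if $rp<1$, the size of the union is binomial with mean at least $|A_j|rp/2\ge4d$. Together with Lemma 3.2, this makes the following overwhelmingly likely.

*(a) If $j$ is late, $U\in A_j$, and a set $Z$ with $|Z|\le2d$ d-separates $U$ from $j$, then $F_j\subseteq Z$.*

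Indeed, suppose $L\in F_j\setminus Z$. Then $L\ne U$, since $U$ is not adjacent to $j$. A chain of spouses from $U$ to $L$, followed by the edge to $j$, is a moral path that avoids $Z$.

The next property fails with probability at most $4^n(1-p)^{w^2}$.

*(b) If every member of one $w$-set of positions precedes every member of another by at least $3w$, there is an edge between the sets.*

Fix a graph on positions satisfying (2), (a) and (b). The other graphs contribute $o(1)$ expected errors. Only the assignment remains random.

We claim that every candidate $Z$ for a late $j$ contains $F_j$. If $Z$ has a supporter in $A_j$, this is (a). Otherwise at least $5w$ of its supporters lie at positions $j+3w$ or later. By (a), $Z$ contains $F_U$ for each such supporter $U$. Applying (b) to the first $w$ and the last $w$ of them gives two supporters $U'$ and $U$ with $U'\in F_U$. Then $U'\in Z$, which is impossible for a supporter. This proves the claim.

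Next we bound the probability that $P_j$ is not a candidate for a late $j$. By (2), $|P_j|\le2d$, and $j$ has at least $j/4\ge\sqrt\delta\,n/4$ earlier nonparents. Each such $U$ supports $P_j$ unless $P_j\cup\{j,U\}$ is uncovered, which has probability at most $\varphi_j^+$. If $P_j$ is not a candidate, the fraction of these $U$ that fail to support it is at least $1-50\sqrt\delta$. Markov's inequality gives

$$\Pr(P_j\text{ is not a candidate})\le\frac{\varphi_j^+}{1-50\sqrt\delta}\le\varphi_j^++100\sqrt\delta .$$

The total number of edge errors is at most $\sum_je_j$, where $e_j=|Z_j\,\triangle\,P_j|\le4d$. The positions that are not late contribute $O(\sqrt\delta)nd$. For late $j$ there are three disjoint cases.

- *$P_j$ is a candidate.* Then $Z_j\supseteq F_j$ and $|Z_j|\le|P_j|$, so $e_j\le8\delta d$.
- *$F_j$ is uncovered.* This has probability between $\varphi_j^-$ and $\varphi_j^+$. There is no candidate, since candidates are covered and contain $F_j$. So $e_j=|P_j|\le jp+\delta d$.
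- *Neither holds.* This has probability at most $\varphi_j^+-\varphi_j^-+100\sqrt\delta$.

Hence

$$\mathbb Ee_j\le jp\,\varphi_j^++4d(\varphi_j^+-\varphi_j^-)+O(\sqrt\delta)\,d .$$

Summing with (3) proves the first statement.

Now let $p=1/2$. The graph $K$ omits no true edge. By (2), a late $j$ has at most $j/2+4\delta d$ earlier nonparents. Each remains adjacent to $j$ in $K$ with probability at most $\varphi_j^+$. By (3), $K$ makes at most $(\Lambda/4+O(\sqrt\delta))n^2$ errors in expectation. Since $K$ does not depend on $\delta$ and $nd/2=n^2/4$, the second statement follows. □

Together, Theorems 3.4 and 3.5 show that **the optimal expected number of edge errors is $(\Lambda+o(1))\,nd/2$ for every design chosen independently of the graph.** On uniform DAGs, the hitting set search that follows ION's first step can therefore save only $o(n^2)$ edge errors in expectation. The same holds for any replacement of that search.

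## 4 Consequences for the design of studies

We call the optimal expected number of edge errors, divided by $nd/2$, the *loss*. Complete data have loss $0$, and the empty graph has loss $1+o(1)$. We begin with two datasets, the main setting of the simulations in [1].

**Corollary 4.1** (two datasets). Suppose two datasets, chosen independently of $G$, omit disjoint sets of $h$ variables each. In the uniform model with $h$ fixed, the loss tends to

$$2\int_0^1t\,\big(1-(1-t/2)^h\big)^2\,dt .$$

In either model, the loss tends to $1$ if $hd/n\to\infty$.

*Proof.* A set is uncovered exactly when it meets both omitted sets. For fixed $h$ and $d=n/2$, this gives $\varphi(td)\to(1-(1-t/2)^h)^2$. In general, $1-\varphi(s)\le2(1-h/n)^s$. Substitute these in (1). □

| Variables omitted by each dataset | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Limiting loss on uniform DAGs | 0.125 | 0.321 | 0.488 | 0.703 | 0.896 |

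For $h=1$, only one pair of variables is never measured together. Even so, about $n^2/32$ edge errors are unavoidable, and $\mathbb E\log_2N\ge(1-o(1))n^2/32$. The near parity with complete data observed on four and six nodes does not persist.

Adding datasets helps only when their number is exponential in the degree.

**Corollary 4.2** (many datasets). Fix $\mu\in(0,1)$. In either model, any $k$ datasets chosen independently of $G$, each with at most $\mu n$ variables, have loss at least

$$1-\tau^2-o(1),\qquad\text{where }\tau=\frac{\ln k}{d\,\ln(1/\mu)} .$$

In particular, the loss tends to $1$ if $k$ is polynomial in $n$. If $p\to0$ and $\tau$ tends to a limit in $(0,1]$, some design attains the bound.

*Proof.* We have $1-\varphi(s)\le k\mu^s$. For any fixed $\eta>0$, it follows that $\varphi(td)\to1$ uniformly for $t\ge\tau+\eta$. Now (1) gives the bound.

For attainment, choose $k$ independent uniform sets of size $\lfloor\mu n\rfloor$. Each contains a given set of size $s\le d=o(n)$ with probability at least $(\mu-o(1))^s$. Hence the mean of $\varphi(td)$ tends to $0$ for $t\le\tau-\eta$, and the mean of $\Lambda$ is at most $1-\tau^2+o(1)$. □

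The degree condition cannot be weakened in the statement about polynomial $k$. In the Erdős–Rényi model with $d=O(\log n)$, all parent sets have size $O(\log n)$ with probability $1-o(1)$. A random dataset of size $\lfloor\mu n\rfloor$ then contains a given set $P_j\cup\{j,U\}$ with probability $n^{-O(1)}$. So polynomially many such datasets cover all these sets with probability $1-o(1)$, and then $K$ has exactly the true adjacencies.

A researcher might instead use the causal order to choose the datasets, or choose each dataset after seeing the PAGs of the previous ones. We call the latter a *sequential* design. Whether it helps depends on a second threshold, at $d$ of order $\sqrt n$.

**Theorem 4.3** (sequential designs). Consider the Erdős–Rényi model with $d/\ln n\to\infty$, and suppose the causal order is known when the datasets are chosen. Fix $\mu\in(0,1)$ and $c\ge2$. Allow at most $n^c$ datasets, each with at most $\mu n$ variables. The least possible loss tends to

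- (a) $1-\mu^2$, if all datasets are chosen before any PAG is seen;
- (b) $1-\mu^2$, if the design may be sequential and $d/\sqrt n\to\infty$;
- (c) $0$, if the design may be sequential and $d/\sqrt n\to0$.

*Proof.* One dataset containing the first $\lfloor\mu n\rfloor$ positions reveals all edges among them. This gives loss $1-\mu^2+o(1)$ in (a) and (b).

For the lower bounds, condition on the assignment and on any random choices of the designer. Take $\delta<\mu^2$, $j\ge(\mu+5\delta)n$ and $i\in A_j$. It suffices to show that each such pair is misjudged with probability at least $p(1-\delta-o(1))$, since there are $(1-\mu^2-O(\delta))n^2/2$ such pairs.

(a) Each dataset omits at least $\delta n$ vertices of $A_j\setminus\{i\}$. So $F_j\setminus\{i\}$ is covered with probability at most $n^c(1-p)^{\delta n}=o(1)$. Inequality (4) holds for every fixed assignment and design, and gives the bound.

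(b) Let $G^+$ be $G$ with all edges from $A_j$ to $j$ added. It is independent of $F_j$. Let $S_1,\dots,S_k$ be the datasets that would be requested if the true graph were $G^+$.

It is overwhelmingly likely that $W_j\subseteq\mathrm{An}(j)$ and that every $X\in A_j$ has at least $wp/2$ children in $W_j$. Given these children, each other vertex of $A_j$ independently fails to be a spouse of $X$ with probability at most $e^{-wp^2/2}=o(1)$. So it is overwhelmingly likely that each $X$ is a spouse of all but $\delta n/2$ vertices of $A_j$.

Since $|A_j|\ge(\mu+2\delta)n-3$, each $X\in A_j$ then has at least $\delta n$ spouses outside $S_l\cup\{i\}$, for every $l$. These sets of spouses are determined by $G^+$. Except with probability $n^{c+1}(1-p)^{\delta n}=o(1)$, the set $F_j$ meets all of them.

On this event, in the graph $G^-$ obtained by deleting $i\to j$, every $X\in A_j$ is $S_l$-tied to $j$ for every $l$. By Lemma 3.1, the three graphs $G^-$, $G^-$ plus $i\to j$, and $G^+$ have the same PAG over each $S_l$. By induction on $l$, all three lead to the same requests and the same answers. The event does not depend on whether $i\to j$ is present. So the pair is misjudged with probability at least $p(1-o(1))$.

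(c) We use a Markov blanket test, as in [14]. Suppose the subgraph on the positions before $j$ is known. For $X<j$, let $B$ be the set of neighbors of $X$ in the moral graph of that subgraph, and request the dataset $B\cup\{X,j\}$.

If $X\notin P_j$, then $B$ is still the neighborhood of $X$ in the moral graph of $\{1,\dots,j\}$, so $B$ d-separates $X$ from $j$. If $X\in P_j$, no set does. Thus fewer than $n^2$ datasets determine $G$, one position at a time. It is overwhelmingly likely that all degrees are at most $2d$. In that case each dataset has $O(d^2)=o(n)$ variables and is allowed. If a request would be too large, stop and return the empty graph. □

## 5 Conclusions

On uniform DAGs, and on Erdős–Rényi DAGs with $p\le1/2$ and superlogarithmic degree, the best accuracy obtainable from overlapping PAGs is governed by how often one dataset contains a whole parent set. Formula (1) gives that accuracy for every design chosen independently of the graph. It bounds ION and every later method that uses only the same independence information. Faster search and better conflict resolution cannot improve on it, since it already allows unlimited computation and error-free input.

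The bound does not apply to methods that use more of the data than their conditional independences. For jointly Gaussian variables, for example, a design covering all pairs determines the joint distribution. We have also not determined the optimal loss of a general design when $d=O(\log n)$, or that of sequential designs when the order is unknown or $d=\Theta(\sqrt n)$.
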